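# Exact decay rates for sequential community mode estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population is divided into communities and, separately, into sampling domains called *boxes*. An agent with a fixed budget draws random individuals from boxes of its choice, recognizes those it has drawn before, and must name the largest community. Jain et al. bounded the exponential decay rate of the probability of error when each community lies in one box. Their bounds are at least a logarithmic factor apart, and they left the general case open. We determine the minimax decay rate, constant included, near every population whose largest communities are tied. The result allows communities to be spread across boxes in any way, and holds for every monotone, homogeneous measure of hardness. Our algorithm replaces the logarithm of the number of boxes in the earlier guarantee by that of the number of boxes in contention, and our lower bound shows that this is best possible. We also find exact minimax rates in the general case when the agent knows the box sizes or the winning margin. With known box sizes, our rate exceeds the earlier guarantee by at least a logarithmic factor on every instance.

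**Keywords:** mode estimation, sequential algorithms, fixed budget, error exponents, multi-armed bandits

## 1. Introduction

An agent that can recognize individuals it has already sampled learns from these *collisions* how much of a population it has yet to see. This is the basis of cardinality estimation [2] and of community exploration [3], where the aim is to meet as many distinct individuals as possible.

We study *community mode estimation*, introduced by Jain, Goenka, Bapna, Karamchandani and Nair [1]. Each query selects a box and returns a random individual from it, together with that individual's community. When the budget runs out, the agent must name the largest community. In an election poll, for example, the boxes are regions and the communities are the supporters of each candidate.

Jain et al. treat a single box (the *mixed* setting), one community per box (the *separated* setting), and communities that each lie in one box (the *community-disjoint* setting). For the last two, they propose the Distinct Samples Successive Rejects (DS-SR) algorithm. In the separated setting, its decay rate is a logarithmic factor from their lower bound. In the community-disjoint setting there is a further factor $\Gamma$, which they bound under three assumptions on the instance. They leave open the problem of closing this gap, and that of finding a tight bound in the *general* setting, where communities straddle boxes.

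The closest later work is by Pai, Karamchandani and Nair [4], who solve the fixed confidence problem for a single box. Mode estimation from i.i.d. samples is studied in [5]. Neither involves a choice of box.

This paper makes the following contributions.

- For known box sizes, we show that greedy sampling improves the decay rate in [1] by at least a logarithmic factor on every instance. It is exactly minimax in the general setting (Section 3).
- For a known margin, we find the exact minimax decay rate in the general setting (Section 4).
- Our main result, Theorem 7, needs no such side information. It gives the exact minimax decay rate near every tied population, in all four settings (Section 5).
- We give a lower bound at every instance that is within a logarithmic factor of our upper bound, with no assumptions on the instance (Section 5.2).

Several of our tools come from the fixed budget multi-armed bandit (MAB) literature. Successive rejects (SR) is due to Audibert, Bubeck and Munos [6]. Other schedules are studied in [7], and unequal sampling of surviving arms in [8]. Carpentier and Locatelli [9] showed that a logarithmic loss is unavoidable for MABs. Measuring the decay rate against an arbitrary hardness function follows [10, 11], and geometrically spaced gaps appear in the lower bound of [12]. The bounds of [9, 11, 12] compare a fixed reference instance with alternatives. To reach the exact constant, we use a reference oracle that reveals one extra individual at a stopping time. Reference laws that change during a run have precedents in [10, 13].

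## 2. Problem Formulation

There are $b\ge1$ boxes and $m\ge2$ communities. A *layout* specifies, for each community $j$, the set $B_j\subseteq[b]$ of boxes in which it may have members. We write $B(C)=\bigcup_{j\in C}B_j$ and assume $B([m])=[b]$. The settings of [1] are special cases:

- mixed: $b=1$;
- separated: $m=b$ and $B_j=\{j\}$;
- community-disjoint: $|B_j|=1$ for all $j$;
- general: $B_j=[b]$ for all $j$.

A *population* is a $b\times m$ matrix $D=(d_{ij})$ of nonnegative integers, with no zero row or column, such that $d_{ij}=0$ unless $i\in B_j$. Community $j$ has size $d_j=\sum_i d_{ij}$ and box $i$ has size $N_i=\sum_j d_{ij}$. Put $\mathbf N=(N_i)_i$, $N=\sum_iN_i$ and $N_{\min}=\min_iN_i$. The matrix $e_{ij}$ has a one in position $(i,j)$ and zeros elsewhere.

An *instance* is a population with a unique largest community, its *mode*. When analysing an instance, we number the communities so that $d_1>d_2\ge\dots\ge d_m$. The *gaps* are $\Delta_k=d_1-d_k$ and the *margin* is $g=\Delta_2$. In the community-disjoint setting, box 1 holds the mode.

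The agent makes at most $t$ adaptive queries. A query to a box returns a uniformly random member, drawn with replacement. The agent sees its community, and whether and when it was drawn before. It learns $B_j$ on first meeting a member of community $j$; in the four settings above this gives no extra information. Our lower bounds hold even for randomized agents that know the layout in advance and see the names of individuals.

Let $P_e(D,\mathcal A,t)$, or simply $P_e(D)$, be the probability that algorithm $\mathcal A$ fails to return the mode. Its *decay rate* is
$$R(D,\mathcal A)=\liminf_{t\to\infty}-\tfrac1t\log P_e(D,\mathcal A,t).$$

**Remark:** As in [1], our concern is the decay rate. The prefactors in our upper bounds are exponential in $N$, and we make no claim of optimality for small budgets.

### Summary of main results

Write $\overline{\log}(r)=\frac12+\sum_{i=2}^r\frac1i$ and $k\vee2=\max(k,2)$. In the community-disjoint setting with $b\ge2$, Theorem 10 of [1] gives
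$$R(D,\text{DS-SR})\ge\frac1{\overline{\log}(b)\,H^{SR}(D)},\qquad H^{SR}(D)=\max_{k\ge2}\frac{|B([k])|\vee2}{\log\frac{N_1}{N_1-\Delta_k}}.\tag{1}$$
Here we have merged the two terms of that theorem into one maximum. Theorem 11 of [1] gives the same rate when the box sizes are known. The lower bounds of [1] use $H_2(D)=\sum_{k\ge2}1/\log(d_1/d_k)$ in the separated setting, and an analogous sum $H_2^b(D)$ in the community-disjoint setting. Tables 1 and 2 compare these results with ours.

*Table 1: No side information (decay rates).*

| Setting | Achievable in [1] | Converse in [1] | Exact minimax rate |
|---|---|---|---|
| Separated | $\frac1{2\overline{\log}(b)H_2}$ | $\frac3{H_2}$ | $\frac1{(1+\sum_{k<b}1/k)H_2}$, over all instances |
| Community-disjoint | $\frac1{\overline{\log}(b)H^{SR}}$ | $\frac\Gamma{H_2^b}$ | $\frac1{\overline{\log}(r)H^{SR}}$, near a tie spanning $r$ boxes |
| General | none stated | none stated | $\frac gN$, near any tie |

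*Table 2: With side information (decay rates).*

| Known to the agent | Setting | Rate | Theorems |
|---|---|---|---|
| Box sizes | Community-disjoint | $\log\frac{N_1}{N_1-g}$ | 1, 2 |
| Box sizes | General | $\log\frac1{1-\phi(D)}$, see Section 3 | 1, 2 |
| $g\ge\gamma$ | General | $\frac1b\log\big(1+\frac{b\gamma}{N-\gamma}\big)$ | 3, 5 |

## 3. Known Box Size Setting

In this section the agent knows $\mathbf N$, and the layout is arbitrary.

### 3.1. Algorithm

The *Distinct Samples Greedy* (DS-G) algorithm always queries a box with the largest fraction of unseen individuals. It returns the community from which it has seen the most distinct individuals. The sampling rule is the one proposed by Chen et al. [3] for community exploration. Define
$$\phi(D)=\min\Big\{\max_i\frac{u_i}{N_i}\ :\ u\in\mathbb Z^b,\ 0\le u_i\le d_{i1},\ \sum_iu_i=g\Big\}.$$

**Theorem 1.** *For every instance $D$ and every $t>N$, DS-G satisfies*
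$$P_e(D)\le\binom tN(1-\phi(D))^{t-N}.$$

*Proof.* An error requires that at least $g$ members of community 1 stay unseen throughout. As long as this is so, some box has an unseen fraction of at least $\phi(D)$. The next query is then a collision with conditional probability at most $1-\phi(D)$. At least $t-N$ queries are collisions, and a union bound over their positions gives the result. ∎

In the community-disjoint setting $\phi(D)=g/N_1$, so the decay rate is at least $\log\frac{N_1}{N_1-g}$. This is the mixed setting rate of [1] for box 1 alone, as though the agent had been told where the mode is. Taking $k=2$ in (1) shows that it exceeds the earlier guarantee by a factor of at least $2\overline{\log}(b)$ on every instance. For the Brazil data in [1], where $b=26$, $N_1=80935$, $d_1=3929$ and $d_2=2414$, the factor exceeds 30.

### 3.2. Lower Bound

**Theorem 2.** *Let $D$ be an instance with $B_1\subseteq B_2$. There is an instance $D'$ with the same box sizes and margin such that every algorithm satisfies*
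$$P_e(D)+P_e(D')\ge(1-\phi(D))^t.$$

*Proof.* Let $u$ attain $\phi(D)$, and let $U$ consist of $u_i$ members of community 1 from each box $i$. Moving $U$ to community 2 interchanges $d_1$ and $d_2$; call the result $D'$. A run that never draws a member of $U$ has the same probability under both instances, and its answer is wrong for at least one of them. Such runs have total probability at least $(1-\phi(D))^t$. ∎

In the general setting, apply Theorem 2 to an instance that minimizes $\phi$ among those with given box sizes and margin. It follows that DS-G has exactly the best worst-case decay rate on this class. In the community-disjoint setting, the theorem applies whenever the top two communities share a box.

## 4. Known Margin Setting

We now take the general setting with unknown box sizes. The agent knows an integer $\gamma\ge1$ with $g\ge\gamma$. This is the indifference zone formulation of Bechhofer [14].

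### 4.1. Algorithm

The *Distinct Samples Clock* (DS-C) algorithm keeps a clock for each box, starting at zero. It queries the box with the smallest clock, breaking ties by index. It then advances that clock by $\log(1+\gamma/s)$, where $s\ge1$ is the number of distinct individuals seen in the box so far. At the end it returns the community with the most distinct individuals seen.

**Theorem 3.** *For every instance with $g\ge\gamma$ and every $t\ge b$, DS-C satisfies*
$$P_e(D)\le(t+1)^N\exp\Big(-\frac{t-b}b\log\Big(1+\frac{b\gamma}{N-\gamma}\Big)\Big).$$

The proof is in Appendix A.

### 4.2. Lower Bound

A *transcript* $\omega$ lists the queries, the individuals returned and the final answer. Let $t_i$ be its number of queries to box $i$. If $G\le D$ entrywise, we regard the individuals of $G$ as individuals of $D$.

**Lemma 4.** *Let $G\le D$ be populations with box sizes $s_i$ and $N_i$. For every algorithm and every transcript $\omega$ containing only individuals of $G$,*
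$$\mathbb P_D(\omega)=\mathbb P_G(\omega)\prod_i(s_i/N_i)^{t_i}.$$

*Proof.* The agent's choices contribute the same factors under both populations. A response from box $i$ contributes $1/N_i$ under $D$ and $1/s_i$ under $G$. ∎

**Theorem 5.** *In the general setting, suppose that $b$ divides $N-\gamma$, and that $N-\gamma-m$ is even and nonnegative. For every algorithm $\mathcal A$, there is an instance $D$ with $N$ individuals and margin $\gamma$ such that*
$$R(D,\mathcal A)\le\frac1b\log\Big(1+\frac{b\gamma}{N-\gamma}\Big).$$

*Proof.* Let $G$ have $s=(N-\gamma)/b$ individuals in each box, with communities 1 and 2 of equal size and all others of size one. Every transcript under $G$ has a box $a$ with $t_a\le t/b$, and a community $j\in\{1,2\}$ that is not its answer. The transcript is an error for $G+\gamma e_{aj}$. By Lemma 4,
$$\sum_{a\in[b]}\sum_{j=1}^2P_e(G+\gamma e_{aj})\ge\Big(\frac s{s+\gamma}\Big)^{t/b}.$$
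Hence these $2b$ instances cannot all have a decay rate above $\frac1b\log(1+\gamma/s)$. ∎

Theorems 3 and 5 match exactly. For $b=1$ they give the minimax rate $\log\frac N{N-\gamma}$ for the mixed setting.

## 5. Unknown Size and Margin Setting

We return to the model of Section 2, with an arbitrary layout and no side information. An algorithm can gain on some instances at the expense of others, for example by favouring one box. We therefore fix a measure of hardness $H$, and ask for the largest $c$ such that the rate $c/H(D)$ can be guaranteed.

A *hardness measure* consists of positive functions $h_j(x,y)$, $j\in[m]$. Their arguments are positive real vectors: box sizes $x=(x_i)_{i\in[b]}$ and gaps $y=(y_l)_{l\ne j}$. We require three conditions.

- **(H1)** $h_j$ is nondecreasing in each $x_i$ and nonincreasing in each $y_l$.
- **(H2)** $h_j(\alpha x,\beta y)=(\alpha/\beta)\,h_j(x,y)$ for all $\alpha,\beta>0$.
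- **(H3)** For $j\in C\subseteq[m]$ with $|C|\ge2$, let $y^{C,M}_l$ equal 1 if $l\in C$ and $M$ otherwise. The limit
$$w_j(C,x)=\lim_{M\to\infty}1/h_j(x,y^{C,M})$$
is finite, and depends on the layout only through $(B_l)_{l\in C}$.

An instance with mode $j$ has hardness $H(D)=h_j(\mathbf N,(d_j-d_l)_{l\ne j})$. The conditions say that larger boxes and smaller gaps make an instance harder, and that a close rival keeps it hard however distant the others are. Examples are given in Section 5.3.

The *price* of a set $C$ of $q\ge2$ communities is
$$\Lambda(C,x)=\max_{(j_1,\dots,j_q)}\ \sum_{i\in B(C)}x_i\max_{k:\,i\in B_{j_k}}w_{j_k}\big(\{j_1,\dots,j_{k\vee2}\},x\big),\tag{2}$$
where the outer maximum is over orderings of $C$. A singleton has price zero.

By (H1) and (H2), $w_j(C,x)$ is positive, is nonincreasing in $C$ and in $x$, and satisfies $w_j(C,\alpha x)=w_j(C,x)/\alpha$. Hence $\Lambda$ is nondecreasing in $C$, is unchanged when $x$ is scaled, and satisfies
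$$\Lambda(C,x)\le\Lambda(C,x')/\alpha\qquad\text{whenever }\alpha x'\le x\le x'.\tag{3}$$
In particular, $\Lambda$ is continuous in $x$. Moreover, the gap vector of $D$ is at most $\Delta_k\,y^{[k],M}$ for large $M$, so
$$\Delta_k\,w_1([k],\mathbf N)\ge1/H(D)\qquad(2\le k\le m).\tag{4}$$

### 5.1. Algorithm

The *Distinct Samples Weighted SR* (DS-WSR) algorithm first estimates the box sizes, and then discards the communities that are far behind. It rejects the remaining ones one at a time. Unlike DS-SR, it rejects communities and not boxes: a box is sampled for as long as it may contain a survivor. Below, $S_j$ is the current number of distinct individuals seen from community $j$.

**Algorithm 1: DS-WSR**, with a hardness measure and a parameter $\eta\in(0,1/4)$.

1. Query each box $\lfloor\eta t/b\rfloor$ times. Let $x_i$ be the number of distinct individuals seen in box $i$.
2. Query each box $i$ a further $\lfloor\eta t\,x_i/\sum_ax_a\rfloor$ times. Set $C=\{j:S_j\ge(1-\eta)\max_lS_l\}$, and fix $\hat\Lambda=\Lambda(C,x)$.
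3. While $|C|\ge2$:
   - Query each box $i\in B(C)$ until its total number of queries in this stage is
   $$\Big\lfloor\frac{(1-2\eta)t}{\hat\Lambda}\,x_i\max_{j\in C:\,i\in B_j}w_j(C,x)\Big\rfloor.$$
   - Remove from $C$ a community with the smallest $S_j$.
4. Return the remaining community.

Every community in $C$ has been seen, so by (H3) the agent can evaluate these quantities. Let $J_\eta=\{j:d_j\ge(1-2\eta)d_1\}$ be the set of communities in contention.

**Theorem 6.** *For every layout, hardness measure and instance $D$, and every $t\ge b/\eta$, DS-WSR makes at most $t$ queries and satisfies*
$$P_e(D)\le(b+m)2^Ne^b\exp\Big(-t\min\Big\{\frac{1-4\eta}{\Lambda(J_\eta,\mathbf N)\,H(D)},\ \frac{\eta^2}b,\ \frac{\eta^2(1-\eta)d_1}N\Big\}\Big).$$
*The first term of the minimum is omitted if $|J_\eta|=1$.*

The proof is in Appendix B. The last two terms do not depend on the gaps, so the first term governs hard instances.

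### 5.2. Lower Bounds

A population $D^0$ is *tied* if its set $J$ of largest communities has at least two elements. Let $\mathbf N^0$ be its vector of box sizes and $N^0$ its total size. We write $D\to D^0$ when $D$ ranges over instances with the same layout and $D/N\to D^0/N^0$. The following is our main result.

**Theorem 7.** *For every layout, every hardness measure and every tied population $D^0$,*
$$\sup_{\mathcal A}\ \liminf_{D\to D^0}\ H(D)\,R(D,\mathcal A)=\frac1{\Lambda(J,\mathbf N^0)}.$$
*The supremum includes algorithms that know $D^0$. DS-WSR, which does not know $D^0$, attains at least $1-4\eta$ times this value for all sufficiently small $\eta$.*

The proof is in Appendix C. For the converse, we arrange the communities of $J$ in an order that attains (2), with rapidly increasing gaps. Each term of (2) becomes a quota of queries, since a box that falls short of its quota could conceal the true mode.

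This argument alone places no quota on the boxes of the community that the agent is going to name. To obtain one, we keep the top two communities tied until one of them has met its quotas, and only then reveal an extra member of it. The agent must now name that community, and must also meet all the remaining quotas.

Theorem 7 concerns the worst case near a tie. Our second lower bound holds at every instance and every budget. Let $F(C,x)=\sum_{i\in B(C)}x_i$, and define
$$H^p(D)=\max_{k\ge2}\frac{F([k],\mathbf N)}{\Delta_k}.$$

**Theorem 8.** *For every layout, instance $D$, algorithm and budget $t$, there is an instance $D'\ge D$, differing from $D$ in at most two entries, such that $H^p(D')\le\max\{H^p(D),3\}$ and*
$$P_e(D')\ge\frac14\exp\Big(-t\min\Big\{\frac{16}{H^p(D)},\ \frac{2\log(1+8N/N_{\min})}b\Big\}\Big).$$

The proof is in Appendix D. We show below that $H^p$ is a hardness measure with price at most $1+\log(N/N_{\min})$. Also, $H^p(D)\ge N/d_1$. So Theorem 6 with $\eta=1/8$ and Theorem 8 agree up to a factor $O(\log(2N/N_{\min}))$ on every instance. No analogue of the factor $\Gamma$ in [1, Theorem 13] is needed.

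### 5.3. The community-disjoint, separated and general settings

Let $f_j(C,x)$ be positive, linear in $x$, and nondecreasing in $C$ and $x$. Then
$$h_j(x,y)=\max_{C\ni j,\ |C|\ge2}\ \frac{f_j(C,x)}{\max_{l\in C\setminus\{j\}}y_l}$$
satisfies (H1) and (H2), with $w_j=1/f_j$ and $H(D)=\max_{k\ge2}f_1([k],\mathbf N)/\Delta_k$. Table 3 lists three choices, all of which satisfy (H3). The first two are for the community-disjoint setting, where $i(j)$ denotes the box of community $j$. We write $r=|B(C)|$ and $F_k=F(\{j_1,\dots,j_k\},x)$.

*Table 3: Hardness measures and their prices.*

| $f_j(C,x)$ | Hardness | $\Lambda(C,x)$ |
|---|---|---|
| $x_{i(j)}$ | $N_1/g$ | $r$ |
| $x_{i(j)}\,(r\vee2)$ | denoted $H^u(D)$ | $\overline{\log}(r)$ |
| $F(C,x)$ | $H^p(D)$ | $\max_{\text{orderings}}\big(1+\sum_{k\ge3}\frac{F_k-F_{k-1}}{F_k}\big)$ |

To verify the prices, note that in each case the inner maximum in (2) is attained at the first $k$ with $i\in B_{j_k}$. In the first row, every box contributes 1. In the second, the first box to appear contributes $1/2$, and the $p$-th contributes $1/p$ for $p\ge2$. In the third, box $i$ contributes $x_i/F_{k\vee2}$. Since $(F_k-F_{k-1})/F_k\le\log(F_k/F_{k-1})$, the third price is at most $1+\log(N/N_{\min})$ at $x=\mathbf N$.

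**Community-disjoint setting.** Let $b\ge2$. The inequalities $\frac1z-1\le1/\log\frac1{1-z}\le\frac1z$, for $0<z<1$, give $H^u-b\le H^{SR}\le H^u$. Near a tie $H^u\to\infty$, so $H^{SR}/H^u\to1$.

**Corollary 9.** *In the community-disjoint setting, suppose that the largest communities of a tied population $D^0$ occupy $r$ boxes. Then*
$$\sup_{\mathcal A}\liminf_{D\to D^0}H^{SR}(D)R(D,\mathcal A)=\frac1{\overline{\log}(r)}.$$
*Moreover, $\max_{\mathcal A}\inf_DH^{SR}(D)R(D,\mathcal A)=1/\overline{\log}(b)$.*

*Proof.* The first claim is Theorem 7 for $H^u$. For the second, combine (1) with the first claim for the population with one member in each community, which has $r=b$. ∎

Thus the factor $\overline{\log}(b)$ in (1) cannot be reduced on all instances at once. On hard instances, DS-WSR replaces it by $\overline{\log}(r)$, up to the factor $1-4\eta$. In a race between two boxes the logarithm disappears. On easy instances, where the last two terms of Theorem 6 govern, (1) can be the better bound.

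The measure $H^p$ can give a much larger gain. Let each of boxes $2,\dots,b$ hold one community of size $n$. Let box 1 hold $bn$ individuals, made up of a mode of size $n+g\le2n$ and communities of size at most $n/2$. For large $b$, the rate in (1) is of order $g/(nb^2\log b)$. Theorem 6 with $H^p$ and $\eta=1/8$ gives order $g/(nb\log b)$.

The first row of Table 3 measures the value of knowing the box sizes. With them, Theorem 1 achieves the rate $g/N_1$. Without them, the minimax rate near a tie spanning $r$ boxes is smaller by exactly the factor $r$.

**Separated setting.** Here the characterization extends to all instances, provided that gaps are measured on a logarithmic scale.

**Corollary 10.** *In the separated setting, take any hardness measure and put $H_{\log}(D)=h_j\big(\mathbf 1,(\log(d_j/d_l))_{l\ne j}\big)$, where $j$ is the mode. Then*
$$\max_{\mathcal A}\inf_DH_{\log}(D)R(D,\mathcal A)=\frac1{\Lambda([b],\mathbf 1)}.$$
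*For $H_{\log}=H_2$, this value is $1/(1+\sum_{k=1}^{b-1}1/k)$.*

*Proof.* Run Stage 3 alone, with $\eta=0$, $x=\mathbf 1$, $C=[b]$ and $\hat\Lambda=\Lambda([b],\mathbf 1)$. It respects the budget by the argument in Appendix B. Suppose that community 1 is removed from a set $C$ with $\max C=k$. Then the first $n_k=\lfloor t\,w_1([k],\mathbf 1)/\hat\Lambda\rfloor$ draws from box 1 contain at most $d_k$ distinct individuals. This has probability at most $\binom{d_1}{d_k}(d_k/d_1)^{n_k}$. As in (4), $w_1([k],\mathbf 1)\log(d_1/d_k)\ge1/H_{\log}(D)$. Summing over $k$ proves achievability.

For the converse, apply Theorem 7 with $D^0$ the identity matrix. As $D\to D^0$, we have $N_i\sim d_1$ and $\log(d_1/d_l)\sim\Delta_l/d_1$. Hence $H_{\log}\sim H$ by (H1) and (H2).

Finally, $H_2$ corresponds to $h_j(x,y)=x_j\sum_l1/y_l$. Then $w_j(C,\mathbf 1)=1/(|C|-1)$, and (2) gives the stated value. ∎

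**General setting.** Here $F(C,\mathbf N)=N$ for every nonempty $C$. So $H^p=N/g$, and its price is 1. By Theorem 7, the minimax decay rate near every tied population is $(1+o(1))\,g/N$.

No other hardness measure offers more. For any measure and any $J\supseteq\{1,2\}$, (2) and (4) give
$$\Lambda(J,\mathbf N)\,H(D)\ge N\,w_1([2],\mathbf N)\,H(D)\ge N/g.$$
To first order, then, hard instances of the general setting have the same minimax rate as a single box holding the whole population.

## Appendix A. Proof of Theorem 3

The *skeleton* of a run records, for each individual, the query at which it is first seen, or $\infty$ if it is never seen. There are at most $(t+1)^N$ skeletons. The skeleton determines the boxes queried and the clocks.

An error requires that at least $\gamma$ individuals are never seen. Fix a skeleton $\sigma$ of positive probability with this property. Choose $\gamma$ unseen individuals, and let $u_i$ of them lie in box $i$. Let $Z_i$ be the final clock of box $i$, and put $Z=\min_iZ_i$.

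Consider a query to box $i$, after which $s$ distinct individuals have been seen there. Given that the earlier queries agree with $\sigma$, this one agrees with probability $1/N_i$ if $\sigma$ prescribes a new individual, and $s/N_i$ otherwise. Both are at most $s/N_i$. Since $N_i\ge s+u_i$, concavity of the logarithm gives
$$\log\frac{N_i}s\ge\log\Big(1+\frac{u_i}s\Big)\ge\frac{u_i}\gamma\log\Big(1+\frac\gamma s\Big).$$
Summing over the queries, we get $-\log\mathbb P(\sigma)\ge\sum_i(u_i/\gamma)Z_i\ge Z$.

It remains to bound $Z$. Every box is queried because $t\ge b$, so $s_i:=N_i-u_i\ge1$. Each increment of clock $i$ is at least $\log(1+\gamma/s_i)$. Just before the last query to box $i$, its clock was the smallest, and hence at most $Z$. Therefore $t_i-1\le Z\,\psi(s_i)$, where
$$\psi(s)=\frac1{\log(1+\gamma/s)}=\frac1\gamma\int_0^1s^{1-\theta}(s+\gamma)^\theta\,d\theta.$$
The integrand is concave in $s$, so $\psi$ is concave. As $\sum_is_i=N-\gamma$, Jensen's inequality gives $t-b\le Z\,b\,\psi((N-\gamma)/b)$. Summing $\mathbb P(\sigma)\le e^{-Z}$ over the skeletons completes the proof. ∎

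## Appendix B. Proof of Theorem 6

We use the coupon collector bound of [1], extended to several boxes.

**Lemma 11.** *Let $\lambda,u\ge0$, and draw $\lfloor\lambda N_i\rfloor$ independent samples from each box $i$ in a set $B$. The probability that at least $u$ individuals in these boxes are missed is at most $2^Ne^{b-\lambda u}$.*

*Proof.* A fixed set $U$ with $u_i$ members in box $i$ is missed with probability at most $\exp(-\sum_i(\lambda N_i-1)u_i/N_i)\le e^{b-\lambda|U|}$. There are at most $2^N$ such sets. ∎

**Budget.** Stages 1 and 2 use at most $2\eta t$ queries. List the communities that enter Stage 3 in reverse order of removal, with $j_1$ the winner. The smallest set containing $j_k$ for which a round is run is $\{j_1,\dots,j_{k\vee2}\}$. Since $w$ is nonincreasing in the set, (2) shows that Stage 3 uses at most $(1-2\eta)t$ queries.

**Error.** Draw in advance an independent stream of samples for each box and each stage. Write $K=2^Ne^b$ and $\Lambda=\Lambda(J_\eta,\mathbf N)$.

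Let $E_1$ be the event that $x_i<(1-\eta)N_i$ for some $i$. Apply Lemma 11 to each box separately, with $\lambda=\eta t/(bN_i)$ and $u=\eta N_i$. This gives $\mathbb P(E_1)\le bKe^{-\eta^2t/b}$.

Let $E_2$ be the event that $S_1<(1-\eta)d_1$ after Stage 2. Outside $E_1$, box $i$ receives at least $\lfloor\eta(1-\eta)tN_i/N\rfloor$ queries in that stage. By Lemma 11,
$$\mathbb P(E_2\setminus E_1)\le Ke^{-\eta^2(1-\eta)td_1/N}.$$

Suppose that neither event occurs. Then community 1 enters Stage 3. Every community $j$ that enters has $d_j\ge S_j\ge(1-\eta)^2d_1$, and so belongs to $J_\eta$. If $|J_\eta|=1$, there is no error. Otherwise, (3) gives $\hat\Lambda\le\Lambda/(1-\eta)$.

Suppose further that community 1 is removed from a set $C$, and let $k=\max C\ge2$. At that moment $S_1\le S_k\le d_k$, so at least $\Delta_k$ members of community 1 are unseen. Since $C\subseteq[k]$ and $x\le\mathbf N$, (4) gives
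$$w_1(C,x)\ge w_1([k],\mathbf N)\ge\frac1{\Delta_kH(D)}.$$
Now $x_i\ge(1-\eta)N_i$ and $(1-2\eta)(1-\eta)^2\ge1-4\eta$. So every box $i\in B_1$ has received at least $\lfloor\lambda_kN_i\rfloor$ queries in Stage 3, where
$$\lambda_k=\frac{(1-4\eta)t}{\Lambda\,H(D)\,\Delta_k}.$$
The number $\lambda_k$ is deterministic. By Lemma 11, these initial segments of the streams miss at least $\Delta_k$ individuals with probability at most $K\exp(-(1-4\eta)t/(\Lambda H(D)))$. Summing over $k=2,\dots,m$, and adding the bounds for $E_1$ and $E_2\setminus E_1$, proves the theorem. ∎

## Appendix C. Proof of Theorem 7

Write $\Lambda=\Lambda(J,\mathbf N^0)$.

**Achievability.** Take $\eta$ so small that, in $D^0$, every community outside $J$ is smaller than $1-2\eta$ times the largest. Then $J_\eta\subseteq J$ for all $D$ near $D^0$. Also, $\Lambda(J,\mathbf N)\to\Lambda$ by scale invariance and continuity. Since $g/N\to0$, (4) gives
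$$H(D)\ge\frac{N/g}{w_1([2],\mathbf N/N)}\to\infty.$$
The last two terms in Theorem 6 are bounded away from zero, because $d_1/N\ge1/m$. Hence $\liminf H(D)R(D,\text{DS-WSR})\ge(1-4\eta)/\Lambda$.

**Converse.** Suppose that the converse fails. Then there are an algorithm $\mathcal A$ and constants $c''>c'>c>1/\Lambda$ such that
$$H(D)R(D,\mathcal A)\ge c''\tag{5}$$
for every instance with $D/N$ in some neighbourhood of $D^0/N^0$.

For the rest of the proof, number the communities so that $J=[q]$ and the ordering $(1,\dots,q)$ attains the maximum in (2). Put $v_k=w_k([k\vee2],\mathbf N^0)$ for $k\in[q]$.

*Step 1: the instances.* Let $M$ be a large integer and $n=M^{2q+2}$. All $o(1)$ terms refer to $M\to\infty$ and do not depend on $t$. Set $\delta_1=\delta_2=0$ and $\delta_k=M^{2k}$ for $3\le k\le q$.

Form $G$ from $nD^0$ by subtracting $\delta_k$ from one nonzero entry of column $k$, for each $k\in[q]$. Its box sizes are $s_i=(1+o(1))nN_i^0$. Communities 1 and 2 have a common size $d$, and community $k\le q$ has size $d-\delta_k$. Every other community has size at most $d-n$.

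We use two kinds of instances.

(I) $D=G+e_{ij}$, with $j\in\{1,2\}$ and $i\in B_j$. The mode is $j$, and the gap vector is at least $y^{[2],M}$. By (H1)–(H3),
$$1/H(D)\ge(1-o(1))\,v_j/n.\tag{6}$$

(II) $D=G+e_{ij}+(z_k+\delta_k)e_{ak}$, with $i,j$ as in (I), $k\in[q]\setminus\{j\}$, $a\in B_k$ and $z_k=M^{2(k\vee2)+1}$. The mode is $k$, of size $d+z_k$. Its gap to each other member of $[k\vee2]$ is at least $z_k-1$. Its gap to each remaining community is at least $Mz_k$. So the gap vector is at least $(z_k-1)\,y^{[k\vee2],M}$. Since $\delta_k=o(z_k)$ and $z_k=o(n)$, the box sizes are still $(1+o(1))n\mathbf N^0$, and
$$1/H(D)\ge(1-o(1))\,z_kv_k/n.\tag{7}$$

These instances form a finite family $\mathcal F$ that does not depend on $t$. For large $M$, they all satisfy (5).

*Step 2: quotas.* For $k\in[q]$ and $i\in B_k$, let $\tau_{ik}=\lceil c\,t\,N_i^0v_k\rceil$. Then
$$(\tau_{ik}-1)/s_i\le(1+o(1))\,c\,t\,v_k/n.\tag{8}$$
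Call community $k$ *covered* once every box $i\in B_k$ has received at least $\tau_{ik}$ queries. Covering all of $[q]$ takes at least
$$\sum_{i\in B(J)}\ \max_{k\in[q]:\,i\in B_k}\tau_{ik}\ge c\,t\,\Lambda>t$$
queries. So in every transcript, some community in $[q]$ is never covered.

*Step 3: the reference oracle.* Run $\mathcal A$ against an oracle that starts by answering uniformly from $G$. Consider the first query, if there is one, that makes community 1 or 2 covered. Let $j$ be that community, choosing $j=1$ if both become covered, and let $i$ be the box queried. Then $i\in B_j$, and this is query number $\tau_{ij}$ to box $i$.

The oracle answers this query with the one individual of $G+e_{ij}$ that is not in $G$. From then on it answers uniformly from $G+e_{ij}$. We say that it *switches at $(i,j)$*. Let $\mathbb Q$ be the resulting law of the transcript.

*Step 4: assigning an instance to each transcript.* To each $\omega$ with $\mathbb Q(\omega)>0$, we assign an instance $D\in\mathcal F$ for which its answer is wrong. Write $L=\mathbb P_D(\omega)/\mathbb Q(\omega)$.

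*Case 1: there is no switch.* Choose $j\in\{1,2\}$ different from the answer. Community $j$ is not covered, so some $i\in B_j$ has $t_i\le\tau_{ij}-1$. Take $D=G+e_{ij}$. By Lemma 4,
$$L=\Big(\frac{s_i}{s_i+1}\Big)^{t_i}\ge e^{-(\tau_{ij}-1)/s_i}.$$

*Case 2: the oracle switches at $(i,j)$, and the answer is not $j$.* Take $D=G+e_{ij}$. The two laws differ only at the first $\tau_{ij}$ queries to box $i$, so
$$L=\Big(\frac{s_i}{s_i+1}\Big)^{\tau_{ij}-1}\frac1{s_i+1}\ge\frac{e^{-(\tau_{ij}-1)/s_i}}{s_i+1}.$$

*Case 3: the oracle switches at $(i,j)$, and the answer is $j$.* Community $j$ is covered. By Step 2, there are $k\in[q]\setminus\{j\}$ and $a\in B_k$ with $t_a\le\tau_{ak}-1$. Take the corresponding instance $D$ of kind (II). Combine the calculation in Case 2 with Lemma 4 for the pair $G+e_{ij}\le D$. This gives
$$L\ge\frac1{s_i+1}\exp\Big(-\frac{\tau_{ij}-1}{s_i}-(z_k+\delta_k)\frac{\tau_{ak}-1}{s_a}\Big)\ge\frac1{s_i+1}\exp\Big(-(1+o(1))\frac{c\,t\,z_kv_k}n\Big).$$
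The last step uses (8), $\delta_k=o(z_k)$ and $v_j=o(z_kv_k)$.

*Step 5: conclusion.* By (6)–(8), we can fix $M$ so large that, in all three cases and for every $t$,
$$L\ge\frac{e^{-c't/H(D)}}{nN^0+1}.$$
Summing over transcripts gives
$$1=\sum_\omega\mathbb Q(\omega)\le(nN^0+1)\sum_{D\in\mathcal F}e^{c't/H(D)}\,P_e(D,\mathcal A,t).$$
By (5), the right side tends to zero as $t\to\infty$. This is a contradiction. ∎

## Appendix D. Proof of Theorem 8

Put $\bar H=\max\{H^p(D),3\}$. Then $F(\{l:\Delta_l\le\delta\},\mathbf N)\le\bar H\delta$ for every $\delta\ge g$. Fix $k\ge2$ and write $\Delta=\Delta_k$.

We first show that certain additions keep the hardness at most $\bar H$. Let $\theta\ge\Delta$, and form $D'$ by adding at most $3(\theta-\Delta)$ individuals to communities in $[k]$. Suppose that $D'$ has margin at least $\theta$, and that its mode has size at least $d_1+\theta$.

For $\delta\ge\theta$, consider a community $l$ within $\delta$ of the mode of $D'$. Either $l\in[k]$ or $\Delta_l\le\delta-\theta$, so in both cases $\Delta_l\le\delta-\theta+\Delta$. The boxes available to all such communities have total size in $D'$ at most
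$$\bar H(\delta-\theta+\Delta)+3(\theta-\Delta)\le\bar H\delta.$$
Hence $H^p(D')\le\bar H$. This applies to two kinds of instances:

- $D+3\Delta e_{aj}$, with $2\le j\le k$ and $a\in B_j$, taking $\theta=2\Delta$;
- $D^++8\Delta e_{a1}$, with $a\in B_1$, taking $\theta=5\Delta$. Here $D^+$ is a fixed instance of the first kind with $j=2$.

Let $\ell_a=\log(1+8\Delta/N_a)$ and $T=\sum_{a\in B([k])}1/\ell_a$. At least one of the sets $A=B(\{2,\dots,k\})$ and $A=B_1$ has $\sum_{a\in A}1/\ell_a\ge T/2$. Take $G=D$ in the first case and $G=D^+$ in the second. Since $\sum_a\mathbb E_G[t_a]\le t$, some $a\in A$ has $\mathbb E_G[t_a]\,\ell_a\le2t/T$.

Let $G'$ be an instance of the first or second kind, respectively, for this box $a$. Its mode differs from that of $G$. By Lemma 4, $\mathrm{KL}(\mathbb P_G\|\mathbb P_{G'})\le2t/T$.

The Bretagnolle–Huber inequality [15, Theorem 14.2] states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for any probability measures $P,P'$ and any event $E$. Therefore
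$$\max\{P_e(G),P_e(G')\}\ge\tfrac14e^{-2t/T}.$$
Choosing $k$ to attain $H^p(D)$ gives $T\ge H^p(D)/8$. Choosing $k=m$ gives $T\ge b/\log(1+8N/N_{\min})$. The better of these two choices proves the theorem. ∎
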